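# Which Shapes Can a Spurious Decomposition Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Explaining a confounded association involves asking how much of it each confounder accounts for. Partial abduction answers this question by disconnecting the exogenous sources of confounding from the evidence one at a time. The resulting terms add up to the spurious effect, but little else is known about how they relate to each other. We study the expected partial sum of these terms, taken in random order, as a function of the fraction of sources processed. We assume independent sources and overlap, meaning that the probability of treatment given the sources is bounded away from 0 and 1.

Up to scale, and on compact subintervals of $(0,1)$, the limits of such curves with some fixed overlap are exactly the functions of Gevrey class 2. These are the functions whose $n$-th derivatives grow at most like $R^n(n!)^2$. The upper bound covers Semi-Markovian models and does not depend on the number of confounders. The matching examples are Markovian, and every term is identified.

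As a consequence, for fixed overlap, a limit curve that is flat up to an interior point can move by at most $O(e^{-c/w})$ over the next fraction $w$ of the confounders. This is optimal up to the value of $c$. We also construct models with one baseline confounder and arbitrarily many weak ones in which adjusting for any 99% or fewer of the weak confounders changes nothing, although the spurious effect equals $1/8$.

## 1 Introduction

When two variables $X$ and $Y$ are associated, part of the association may be due to their common causes. This part is measured by the experimental spurious effect,
$$\text{Exp-SE}_x(y)=P(y\mid x)-P(y\mid do(x)).$$
Plecko and Bareinboim [13] introduced partial abduction to divide this quantity among the exogenous variables $U_1,\dots,U_k$ that generate it. Their decomposition (Thms. 1 and 3 of [13]) visits the variables in some order and credits each with the change that occurs when it stops responding to the evidence $X=x$. An earlier non-parametric decomposition, for the covariance, is due to Zhang and Bareinboim [14].

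The partial sums of this decomposition are familiar from applied work. With independent observed confounders, they record how an estimate moves as covariates are added to the adjustment set. In economics, information from the measured covariates is used to reason about omitted ones, often by viewing the former as a random sample of all covariates [1, 4, 9]. In epidemiology, Loh and Vansteelandt [8] propose, as a heuristic, to extrapolate the trajectory of adjusted estimates. In explainable AI, Brockschmidt et al. [3] quantify confounding by Shapley values, and give a two-covariate example in which the bias appears only after partial adjustment.

These uses raise a basic question: which trajectories are possible? The decomposition theorems of [13] supply one relation among the terms, namely their sum. One might hope to strengthen them by showing that, on average over orders, the terms diminish, or that early terms determine later ones. The second hope is correct for the analogous decomposition of a covariance (Ex. 2). We are not aware of an earlier characterization for the spurious effect itself.

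In this paper we determine the possible shapes of the random-order trajectory, which we call the *profile* (Def. 2). All theorems assume independent exogenous variables and overlap (Def. 1). We make the following contributions:

(i) We bound the net $n$-way interaction among confounders by $n!$ times an exponential in $n$, independently of $k$ (Thm. 1). The factorial is necessary (Prop. 1).

(ii) We construct identified Markovian models whose partial sums follow a small multiple of any sufficiently smooth curve, exactly and for every $k$. They do so in every order that begins with one baseline variable (Thm. 2). It follows that the limit profiles are, locally and up to scale, precisely the Gevrey class 2 (Thm. 3).

(iii) For fixed overlap, we determine how quickly a limit profile can leave a plateau, up to the constant in the exponent (Thm. 4). We also show that adjusted estimates alone cannot be extrapolated consistently, even when every unmeasured confounder is weak (Thm. 5).

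## 2 Preliminaries

We work with structural causal models (SCMs) [11] in which the exogenous variables are represented explicitly and are mutually independent. In a Semi-Markovian model an exogenous variable may have several children. For a set $B$ of exogenous variables, the partially abducted probability of [13, Prop. 1] is
$$P(y\mid x^{B})=\mathbb E\left[\frac{P(x,y\mid B)}{P(x\mid B)}\right].\tag{1}$$

We list the exogenous sources of confounding (the tops of spurious treks in [13]) as $U_0,U_1,\dots,U_k$. Here $U_0$ is a possibly empty *baseline* group that is processed first. For $S\subseteq[k]=\{1,\dots,k\}$, put
$$v(S)=P(y\mid x)-P(y\mid x^{U_0,U_S}).\tag{2}$$
The increments of $v$ along an ordering are the terms of the spurious decomposition.

**Definition 1 (Overlap).** A model has *overlap* $\epsilon\in(0,\frac12)$ if $\epsilon\le P(x\mid U_0,\dots,U_k)\le1-\epsilon$ almost surely. Throughout, $L=\log\frac{1-\epsilon}{\epsilon}$.

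**Definition 2 (Spurious Profile).** Give $U_1,\dots,U_k$ independent arrival times, uniform on $[0,1]$, and let $S_q$ index those that have arrived by time $q$. The *profile* of the model is
$$\Theta(q)=\mathbb E\,v(S_q).$$
A *limit profile with overlap $\epsilon$* is a pointwise limit on $[0,1)$ of profiles of models with overlap $\epsilon$. The number of variables may grow along the sequence.

**Definition 3 (Gevrey Class [5]).** A function $h\in C^\infty(0,1)$ belongs to $G^\sigma$ if, for every compact interval $J\subset(0,1)$, there are $C,R>0$ with $|h^{(n)}|\le CR^n(n!)^\sigma$ on $J$ for all $n\ge0$.

The class $G^1$ consists of the real-analytic functions. Every class with $\sigma>1$ contains non-zero functions of compact support. Two examples indicate the range of answers one might expect.

**Example 1 (No Overlap).** Let $Z_1,\dots,Z_k$ be independent Bernoulli$(\eta)$ confounders, with $P(x\mid z)=\frac12\eta^{2(k-\sum_i z_i)}$. As $\eta\to0$, variables that respond to the evidence concentrate at 1, while the others concentrate at 0. Hence $P(y\mid x^{U_S})$ tends to $P(y\mid x,z)$ evaluated at the indicator vector of $[k]\setminus S$. These $2^k$ numbers are arbitrary, so any pattern can be approached once overlap is dropped.

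**Example 2 (Covariance).** Take no baseline, and replace $v(S)$ by $\mathrm{Cov}(P(x\mid U_S),P(y\mid U_S))$. By the Hoeffding decomposition [6] and Cauchy–Schwarz, the profile is a power series $\sum_n c_nq^n$ with $\sum_n|c_n|\le\frac14$. Every limit is therefore analytic, and any initial segment determines it on all of $[0,1)$.

## 3 Foundations: Constraints on Spurious Decompositions

The contribution of a variable depends on which variables precede it. We first measure this dependence.

**Definition 4 (Net Interaction).** For disjoint $A,S\subseteq[k]$, let
$$\partial_Av(S)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}v(S\cup B),\qquad \mathrm{Int}_n(S)=\sum_{A\subseteq[k]\setminus S,\ |A|=n}\partial_Av(S).$$

In words, $\mathrm{Int}_1(S)$ adds up the contributions that the remaining variables would make if each came next. The quantity $\mathrm{Int}_2(S)$ adds up their pairwise interactions, and so on. Although the number of summands grows with $k$, the sums stay bounded:

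**Theorem 1 (Regularity of spurious decompositions).** *In every Markovian or Semi-Markovian model with overlap $\epsilon$, for all $n\ge1$, $S\subseteq[k]$ and $q\in[0,1)$,*
$$|\mathrm{Int}_n(S)|\le\frac1\epsilon\Big(\frac2\epsilon\Big)^n n!,\qquad |\Theta^{(n)}(q)|\le\frac1\epsilon\Big(\frac{2}{\epsilon(1-q)}\Big)^n(n!)^2.\tag{3}$$
*Every limit profile with overlap $\epsilon$ is smooth on $[0,1)$ and satisfies the second bound.*

All proofs are in Appendix A. This one expands the ratio in Eq. 1 as a geometric series and bounds the multilinear extension [10] of each term at complex arguments. The bound is a Riesz-product argument. Deriving dimension-free analyticity from commuting projections is a classical idea, used for instance by Pisier [12].

## 4 Non-parametric Realization of Spurious Profiles

We next show that the class in Thm. 1 cannot be reduced. The examples all have the following simple form.

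**Definition 5 (Weak-Confounder Model).** A *$(k,\epsilon,I)$-model* is a Markovian SCM with overlap $\epsilon$, binary $X\to Y$, and independent confounders $Z_i\gets U_i$ for $0\le i\le k$, each a parent of $X$ and $Y$. For every $i\ge1$, replacing $Z_i$ by an independent copy must change each of $P(x\mid Z)$ and $P(y\mid x,Z)$ by at most $I/k$ in mean square. For the other treatment value $x'$, we require $P(y\mid x',Z)=\frac12$.

The baseline $Z_0$ need not be weak. Every ordering of the confounders is topological, so Thm. 2 of [13] identifies every term:
$$P(y\mid x^{U_B})=\mathbb E[P(y\mid x,Z_B)]\qquad\text{for all }B\subseteq\{0,\dots,k\}.$$
The cost of producing an oscillation of frequency $\lambda$ will be measured by the weight
$$\omega(\lambda)=\exp\big(12\sqrt{|\lambda|/L}\big).$$

**Theorem 2 (Exact realization).** *For each $\epsilon\in(0,\frac12)$ there are $c_\epsilon,I_\epsilon>0$ with the following property. Suppose that $h:[0,1]\to\mathbb R$ satisfies*
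$$h(q)=\int e^{\mathrm i\lambda q}\,\mu(d\lambda),\qquad\int\omega\,d|\mu|\le c_\epsilon,\tag{4}$$
*for a complex measure $\mu$ on $\mathbb R$. Then for every $k\ge1$ there is a $(k,\epsilon,I_\epsilon)$-model in which, for all $S\subseteq[k]$,*
$$v(S)=h(|S|/k)\qquad\text{and}\qquad P(y\mid x^{U_S})=\tfrac12.$$

The construction can be pictured as a dial. The baseline sets its initial angle, each $Z_i$ turns it by a random multiple of $2\pi/j$, and the treatment probability depends on the final angle. The turns of variables that are held fixed are invisible to the $j$-th harmonic of the angle. The remaining variables are averaged out, and their *average* turn need not be a multiple of $2\pi/j$. The division in Eq. 1 creates a $j$-th harmonic, which detects this average turn and hence the number of remaining variables. Using a theta function as the treatment mechanism keeps this harmonic large enough.

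### 4.1 Characterization of the Profiles

The two theorems combine to give the main result.

**Theorem 3 (Shapes of spurious decompositions).** *For $h:(0,1)\to\mathbb R$, the following are equivalent:*

*(i) $h\in G^2$.*

*(ii) For every compact interval $J\subset(0,1)$, there are $c>0$, $\epsilon\in(0,\frac12)$, and a limit profile with overlap $\epsilon$ that equals $c\,h$ on $J$.*

*The equivalence remains true if (ii) is restricted to Markovian models with independent confounders and an empty baseline. If $h\in G^\sigma$ for some $\sigma<2$, then any $\epsilon\in(0,\frac12)$ can be used.*

Thus no general principle makes a profile monotone, concave or analytic. This holds even when all treatment probabilities lie in $[0.49,0.51]$. The factorial in the interaction bound is necessary as well:

**Proposition 1 (Factorial interactions).** *For every $n\ge1$, the supremum of $|\mathrm{Int}_n(\emptyset)|$ over all $k$ and all $(k,\epsilon,I_\epsilon)$-models is at least $c_\epsilon(L/300)^n\,n!$.*

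### 4.2 Confining the Spurious Effect to a Window

Can the entire spurious effect be attributed to whichever variables are listed between, say, 40% and 41% of the way through? It can, and the following theorem gives the price.

**Theorem 4 (Leaving a plateau).** *Let $\epsilon\in(0,\frac12)$ and $0<p<p+w<1$.*

*(i) If a limit profile with overlap $\epsilon$ is constant on $[p',p]$ for some $0\le p'<p$, then*
$$|\Theta(p+w)-\Theta(p)|\le\frac2\epsilon\exp\Big(-\frac{\epsilon(1-p-w)}{4w}\Big).$$

*(ii) For every $k$ there is a $(k,\epsilon,I_\epsilon)$-model with $v(S)=0$ whenever $|S|\le pk$, and with*
$$v(S)=\text{Exp-SE}_x(y)=c'_\epsilon\exp\Big(-\frac{1200}{Lw}\Big)$$
*whenever $|S|\ge(p+w)k$. Here $c'_\epsilon>0$ depends only on $\epsilon$. These models have a limit profile that vanishes on $[0,p]$ and equals the displayed value at $p+w$.*

For fixed $\epsilon$ and $p$, both exponents are of order $1/w$ as $w\to0$.

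## 5 Application: Stability of Adjusted Estimates

We now return to the extrapolation of adjusted estimates. It is easy to hide a bias in the parity of $k$ fair coins, but each coin then has a constant influence on the mechanisms. The next result hides a bias of constant size while each influence is $O(1/k)$.

**Theorem 5 (Exact stability with constant bias).** *For every $p\in(0,1)$ there is an $I<\infty$ such that, for every $k$, there are two $(k,\frac14,I)$-models that both satisfy*
$$P(y\mid x^{U_S})=P(y\mid x^{U_0,U_S})=\tfrac12\qquad\text{for all }S\subseteq[k]\text{ with }|S|\le pk,$$
*while $P(y\mid do(x))$ equals $\frac38$ in one model and $\frac58$ in the other.*

Suppose an analyst measures $Z_0$ and any 99% of the other confounders, possibly chosen at random, and has unlimited data. The adjusted risk difference is exactly zero for every subset of the measured covariates, as it would be in a randomized trial of an ineffective treatment. Yet the true effect is $-\frac18$ in one model and $+\frac18$ in the other.

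Any rule whose only inputs are these adjusted values therefore errs by at least $\frac18$ on one of the models, for every $k$. This includes population-level extrapolation of the trajectory considered in [8]. The statement does not cover methods that use other features of the joint distribution.

## 6 Conclusions

We characterized the local shapes of random-order spurious decompositions under overlap. Up to scale, their limits are exactly the Gevrey class 2 (Thm. 3). This regularity forces a decomposition to leave a plateau slowly (Thm. 4), but it does not let early terms determine later ones (Thm. 5).

The characterization concerns shape, and the scale factor may be very small. Two questions remain open. First, the dependence on overlap is not matched: the constant $R$ is of order $1/\epsilon$ in Thm. 1 and of order $\log(1/\epsilon)$ in our examples. Second, the examples use one confounder that is not weak, and we do not know whether it can be removed.

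## A Theorem and Proposition Proofs

### A.1 Proof of Thm. 1

Let $a=P(x,y\mid U_0,\dots,U_k)$, $b=P(x\mid U_0,\dots,U_k)$ and $g=(1-b)/(1-\epsilon)$. Both $a$ and $g$ take values in $[0,1]$. Fix $S$ and write $K=[k]\setminus S$.

On the complex space $L^2(U_0,\dots,U_k)$, let $E_i$ average out $U_i$, and let $M$ denote multiplication by $g$. By independence, the $E_i$ are commuting orthogonal projections. Hence the operators
$$\Pi_T=\prod_{i\in T}(1-E_i)\prod_{i\in K\setminus T}E_i,\qquad T\subseteq K,$$
are mutually orthogonal projections summing to the identity. For $A\subseteq K$, conditional expectation given $(U_0,U_S,U_A)$ is $P_A=\sum_{T\subseteq A}\Pi_T$.

Since $(P_AM)^j1=(P_Ag)^j$, expanding $1/P_Ab$ in Eq. 1 gives
$$P(y\mid x^{U_0,U_{S\cup A}})=\sum_{j\ge0}(1-\epsilon)^jm_j(A),\qquad m_j(A)=\mathbb E\big[a\,(P_AM)^j1\big].$$
The term $m_0$ is constant. For $j\ge1$, set $c(T_1,\dots,T_j)=\mathbb E[a\,\Pi_{T_1}M\cdots\Pi_{T_j}M1]$. Then $m_j(A)$ is the sum of $c$ over tuples whose union is contained in $A$. By Möbius inversion, $\partial_Am_j(\emptyset)$ is the sum over tuples whose union equals $A$. Thus $\sum_{|A|=n}\partial_Am_j(\emptyset)$ is the coefficient of $\zeta^n$ in
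$$F_j(\zeta)=\sum_{T_1,\dots,T_j\subseteq K}\zeta^{|T_1\cup\dots\cup T_j|}\,c(T_1,\dots,T_j).$$

Let $|\zeta|\le1/(2j)$. Then $\frac1{2\pi}\big(1+2\,\mathrm{Re}\sum_{l=1}^j\zeta e^{-\mathrm il\phi}\big)$ is a probability density on $[0,2\pi)$. Draw independent angles $\phi_i$, $i\in K$, from this density, so that $\mathbb Ee^{\mathrm il\phi_i}=\zeta$ for $1\le l\le j$. The operator
$$W_\phi=\sum_{T\subseteq K}\Big(\prod_{i\in T}e^{\mathrm i\phi_i}\Big)\Pi_T$$
is unitary. Each element of $T_1\cup\dots\cup T_j$ lies in between 1 and $j$ of the sets, so
$$F_j(\zeta)=\mathbb E_\phi\,\mathbb E\big[a\,(W_\phi M)^j1\big].$$
As $M$ is a contraction, $|F_j(\zeta)|\le1$. By Cauchy's estimate, the $n$-th coefficient of $F_j$ has modulus at most $(2j)^n$. Using $j^n\le n!\binom{j+n}{n}$, we obtain
$$|\mathrm{Int}_n(S)|\le\sum_{j\ge1}(1-\epsilon)^j(2j)^n\le\frac{2^nn!}{\epsilon^{n+1}}.$$

For the second bound, note that $v(S\cup B)=\sum_{A\subseteq B}\partial_Av(S)$ for $B$ disjoint from $S$. Conditioning on $S_q$ gives, for $\zeta\in[0,1]$,
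$$\Theta(q+(1-q)\zeta)=\sum_{n\ge0}\zeta^n\,\mathbb E\,\mathrm{Int}_n(S_q).$$
Hence $\Theta^{(n)}(q)=n!\,(1-q)^{-n}\,\mathbb E\,\mathrm{Int}_n(S_q)$, which proves Eq. 3.

Finally, $|\Theta|\le1$. By Arzelà–Ascoli, any sequence of profiles with overlap $\epsilon$ has a subsequence converging with all derivatives on compact subsets of $[0,1)$. The bounds pass to the limit. ∎

### A.2 Cutoffs and Fourier Decay

We normalize Fourier transforms by $f(t)=\int e^{\mathrm i\xi t}\hat f(\xi)\,d\xi$, and write $\|f\|_\omega=\int\omega|\hat f|$. From $e^{u/2}=\sum_n2^{-n}u^n/n!$ we get
$$\inf_{n\ge0}\frac{n!}{u^n}\le2e^{-u/2}\qquad(u>0).\tag{5}$$
Suppose $f$ is supported in $[-1,2]$ and $|f^{(n)}|\le R^n(n!)^\sigma$ for all $n\ge0$. Integration by parts and Eq. 5 give
$$|\hat f(\xi)|\le2^\sigma\exp\big(-\tfrac\sigma2(|\xi|/R)^{1/\sigma}\big).\tag{6}$$
Since $\sqrt{150}>12$, it follows that
$$\sigma=2\ \text{ and }\ R\le L/150\quad\Longrightarrow\quad\|f\|_\omega\le C_\epsilon,\tag{7}$$
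for a constant $C_\epsilon$ depending only on $\epsilon$. By Leibniz's rule, if two functions obey these derivative bounds with constants $R$ and $R'$, then their product obeys them with $R+R'$.

**Lemma 1 (Smooth steps; integrated form of [7, Thm. 1.3.5]).** *Let $\ell_1\ge\ell_2\ge\dots>0$ have sum at most $w$. There is a smooth non-decreasing $H$ with $H=0$ on $(-\infty,0]$, $H=1$ on $[w,\infty)$, and $|H^{(n)}|\le\prod_{i=1}^n(2/\ell_i)$.*

Take $\ell_i$ proportional to $i^{-3/2}$ and subtract two translates of $H$. This gives a function $\kappa$ that equals 1 on any prescribed compact interval, is supported in any prescribed neighborhood of it, and satisfies $|\kappa^{(n)}|\le R^n(n!)^{3/2}$ for some $R$. We call such a function a *cutoff*.

**Lemma 2 (Localized analytic functions).** *Let $\kappa$ be a cutoff supported in $[-1,2]$, and let $r>0$. There are $C,c>0$ such that $|\widehat{\kappa F}(\xi)|\le CN e^{-c|\xi|^{2/3}}$ whenever $F$ is holomorphic and bounded by $N$ on the complex $r$-neighborhood of $\operatorname{supp}\kappa$.*

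*Proof.* Cauchy's estimate gives $|F^{(n)}|\le Nr^{-n}n!$ on $\operatorname{supp}\kappa$. Apply Leibniz's rule, and then Eq. 6 with $\sigma=3/2$. ∎

### A.3 Proof of Thm. 2

Constants in this proof depend only on $\epsilon$. We write $t=1-|S|/k$.

**Step 1: Specifying a model.** Let $Z_1,\dots,Z_k$ be uniform on $[0,1]$. Consider functions $b,d$ of $(Z_0,\dots,Z_k)$ such that:

- (R1) $\epsilon\le b\le1-\epsilon$ and $|d|\le b/2$;
- (R2) $\mathbb E[d\mid Z_1,\dots,Z_k]=0$;
- (R3) resampling any $Z_i$ with $i\ge1$ changes each of $b$ and $d/b$ by at most $I/k$ in mean square.

Setting $P(x\mid Z)=b$ and $P(y\mid x,Z)=\frac12-d/b$ defines a $(k,\epsilon,I)$-model, in which $P(x,y\mid Z)=b/2-d$. By (R2), $P(y\mid x^{U_S})=\frac12$ for every $S\subseteq[k]$, including $S=\emptyset$. Therefore
$$v(S)=\mathbb E[d_S/b_S],\tag{8}$$
where the subscript denotes conditional expectation given $(Z_0,Z_S)$.

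Such models can be mixed. Given a measurable family of pairs $(b,d)$, draw an index at random and include it in $Z_0$. Conditions (R1)–(R3) are preserved, and Eq. 8 is averaged over the family.

**Step 2: The treatment mechanism.** Jacobi's triple product [2, Thm. 2.8] states that, for $|Q|<1$ and $\zeta\ne0$,
$$\vartheta(\zeta;Q):=\sum_{n\in\mathbb Z}Q^{n^2}\zeta^n=\prod_{m\ge1}(1-Q^{2m})(1+Q^{2m-1}\zeta)(1+Q^{2m-1}\zeta^{-1}).\tag{9}$$
Set $s=\pi^2/(4L)$. On the unit circle, $\vartheta(\cdot\,;e^{-s})$ is positive, with maximum at $1$ and minimum at $-1$. The logarithm of the ratio of these two values is
$$2\sum_{m\ge1}\log\frac{1+e^{-(2m-1)s}}{1-e^{-(2m-1)s}}=\sum_{r\ge1\text{ odd}}\frac{2}{r\sinh(rs)}<\frac{\pi^2}{4s}=L.\tag{10}$$

For integers $D\ge1$ and $j>2D$, put $\delta=2\pi/j$ and define
$$\psi_j(n)=\frac{2s(1-\cos n\delta)}{\delta^2}+sD^4\delta\,\mathbb 1(n\ne0),\qquad B_j(t,\zeta)=\sum_{|n|\le D}e^{-sn^2-t\psi_j(n)}\zeta^n.$$
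The function $B_j(0,\cdot)$ is a truncation of $\vartheta(\cdot\,;e^{-s})$ and does not depend on $j$. Let $1/\beta$ be the sum of its maximum and minimum on the unit circle. Because Eq. 10 is strict, for all large $D$ we have
$$\epsilon\le\beta B_j(0,\zeta)\le1-\epsilon\qquad(|\zeta|=1).\tag{11}$$

Let $\Omega=\{t\in\mathbb C:-\frac14\le\mathrm{Re}\,t\le\frac54,\ |\mathrm{Im}\,t|\le1\}$.

**Lemma 3 (The $j$-th harmonic).** *One can fix $D$ satisfying Eq. 11, and $j_0>2D$, such that for all $j\ge j_0$ the function*
$$G_j(t)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\frac{\zeta^{j-1}}{B_j(t,\zeta)}\,d\zeta$$
*is holomorphic on $\Omega$ and satisfies $e^{-3sj}\le|G_j|\le C$ there.*

*Proof.* Write $Q=e^{-s(1+t)}$, so that $e^{-9s/4}\le|Q|\le e^{-3s/4}$ on $\Omega$. By Eq. 9, the only zero of $\vartheta(\cdot\,;Q)$ in the annulus $|Q|^2\le|\zeta|\le1$ is the simple zero $-Q$. By compactness, there is $c_0>0$ such that, for all $t\in\Omega$, we have $|\vartheta|\ge2c_0$ on the circles of radii $1$, $|Q|^{5/4}$ and $|Q|^2$.

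Choose $D$ so large that the terms of $\vartheta$ with $|n|>D$ contribute at most $c_0/2$ on these circles. For this $D$, we have $\psi_j(n)\to sn^2$ as $j\to\infty$. Hence $|B_j-\vartheta|\le c_0$ on the three circles for large $j$, uniformly in $t$. In particular $|B_j|\ge c_0$ on them, which gives holomorphy and the upper bound.

Apply Rouché's theorem to the two annuli between consecutive circles. It shows that $B_j(t,\cdot)$ has exactly one zero $\zeta_0$ in $|Q|^2\le|\zeta|\le1$, that this zero is simple, and that $|\zeta_0|>|Q|^{5/4}$. Also, $|\partial_\zeta B_j|\le C_1$ on this annulus, uniformly in $j$ and $t$. Moving the contour to $|\zeta|=|Q|^2$ picks up the residue $\zeta_0^{j-1}/\partial_\zeta B_j(t,\zeta_0)$, so
$$|G_j(t)|\ge C_1^{-1}|Q|^{5j/4}-c_0^{-1}|Q|^{2j}.$$
For large $j$, the second term is at most half the first, uniformly on $\Omega$. Since $\frac54\cdot\frac94<3$, the lower bound follows after increasing $j_0$. ∎

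**Step 3: A single wave.**

**Lemma 4 (Waves).** *There is $I_\epsilon$ such that, for all $k\ge1$, $j\ge j_0$, real $\lambda$ with $|\lambda|\le sj^2/\pi$, and complex $\gamma$ with $|\gamma|\le1$, some pair $(b,d)$ satisfying (R1)–(R3) with $I=I_\epsilon$ has*
$$v(S)=\frac{\epsilon}{2\beta}\,\mathrm{Re}\big(\gamma e^{\mathrm i\lambda t}G_j(t)\big)\qquad\text{for all }S\subseteq[k].$$

*Proof.* We first construct a random $j$-th root of unity $\rho$ with
$$\mathbb E\rho^n=\exp\Big(\frac{-\psi_j(n)+\mathrm in\lambda/j}{k}\Big)\qquad(|n|\le D).\tag{12}$$
For $1\le n\le D$, let $\alpha_n=\frac\lambda{2\pi}(n\delta-\sin n\delta)$. The hypothesis on $\lambda$ reads $|\lambda|/(4\pi)\le s/\delta^2$, so $|\alpha_n|\le sn^3\delta/3$. To each of the $j$ angles $\phi\in\delta\mathbb Z/2\pi\mathbb Z$, assign the rate
$$\Lambda(\phi)=\Big(\frac s{\delta^2}+\frac\lambda{4\pi}\Big)\mathbb 1(\phi=\delta)+\Big(\frac s{\delta^2}-\frac\lambda{4\pi}\Big)\mathbb 1(\phi=-\delta)+\frac1j\Big(sD^4\delta+2\sum_{m=1}^D\alpha_m\sin m\phi\Big).$$
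All three terms are non-negative. For $1\le n\le D<j/2$, orthogonality of characters gives
$$\sum_\phi\Lambda(\phi)(e^{\mathrm in\phi}-1)=-\psi_j(n)+\mathrm i\Big(\frac\lambda{2\pi}\sin n\delta+\alpha_n\Big)=-\psi_j(n)+\frac{\mathrm in\lambda}j.$$
Let $N_\phi$ be independent Poisson variables with means $\Lambda(\phi)/k$. Then $\rho=\exp(\mathrm i\sum_\phi\phi N_\phi)$ satisfies Eq. 12. Negative $n$ follow by conjugation.

Use $Z_i$ to generate a copy $\rho_i$ of $\rho$, and let $Z_0$ be uniform on the unit circle. Define
$$\chi=Z_0\prod_{i=1}^k\rho_i,\qquad b=\beta B_j(0,\chi),\qquad d=\frac\epsilon2\,\mathrm{Re}\big(\gamma Z_0^{-j}\big).$$
Condition (R1) follows from Eq. 11, and (R2) from $\mathbb EZ_0^{-j}=0$. Given $Z_0$, both $b$ and $d/b$ are Lipschitz functions of $\chi$, with constants depending only on $\epsilon$. Resampling $Z_i$ changes $\chi$ by $2(1-|\mathbb E\rho|^2)\le4\psi_j(1)/k$ in mean square. Since $\psi_j(1)$ is bounded in $j$, (R3) holds.

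There are $tk$ indices outside $S$, so Eq. 12 yields
$$b_S=\beta B_j(t,\tilde\chi),\qquad\text{where }\ \tilde\chi=e^{\mathrm i\lambda t/j}\,Z_0\prod_{i\in S}\rho_i.$$
The variable $\tilde\chi$ is uniform on the unit circle. Because $\rho_i^j=1$, we have $Z_0^{-j}=e^{\mathrm i\lambda t}\tilde\chi^{-j}$. Also $d_S=d$, and $b_S$ is real. Eq. 8 therefore becomes
$$v(S)=\frac\epsilon{2\beta}\,\mathrm{Re}\Big(\gamma e^{\mathrm i\lambda t}\,\mathbb E\frac{\tilde\chi^{-j}}{B_j(t,\tilde\chi)}\Big).$$
The expectation equals $G_j(t)$, since $B_j(t,\zeta)=B_j(t,1/\zeta)$. ∎

**Step 4: Synthesis.** Call $(j,\lambda)$ *admissible* if $j\ge j_0$ and $|\lambda|\le sj^2/\pi$. Put $\Xi_j=sj^2/(2\pi)$. Since $3\sqrt{\pi^3/2}<12$, we have
$$\omega(\xi)\ge\exp\big(3\sqrt{2\pi s|\xi|}\big),\qquad\omega(\xi+\xi')\le\omega(\xi)\,\omega(\xi').\tag{13}$$

Fix a cutoff $\kappa$ equal to 1 on $[0,1]$ and supported in $[-\frac18,\frac98]$. Let $g_j=\kappa/G_j$. Lemmas 2 and 3 give
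$$|\hat g_j(\xi)|\le Ce^{3sj}e^{-c|\xi|^{2/3}},\qquad\|\kappa G_j\|_\omega\le C.$$
For $|\xi|>\Xi_j$, Eq. 13 gives $e^{3sj}\le\omega(\xi)$. The function $\omega(\xi)^2e^{-c|\xi|^{2/3}}$ is integrable, so there is $j_1\ge j_0$ such that
$$\|\kappa G_j\|_\omega\int_{|\xi|>\Xi_j}\omega\,|\hat g_j|\le\tfrac12\qquad(j\ge j_1).\tag{14}$$

For $\lambda\in\mathbb R$, take $j=j_1+\lceil\sqrt{2\pi|\lambda|/s}\,\rceil$. Then $|\lambda|\le\Xi_j$ and $e^{3sj}\le C\omega(\lambda)$. On $[0,1]$ we have $g_jG_j=1$ and $\kappa=1$, so
$$e^{\mathrm i\lambda t}=\int_{|\xi|\le\Xi_j}\hat g_j(\xi)\,e^{\mathrm i(\lambda+\xi)t}G_j(t)\,d\xi\;+\;e^{\mathrm i\lambda t}(\kappa G_j)(t)\int_{|\xi|>\Xi_j}\hat g_j(\xi)e^{\mathrm i\xi t}\,d\xi.\tag{15}$$
The first term involves only admissible pairs $(j,\lambda+\xi)$, and its coefficients have total mass at most $C_2\,\omega(\lambda)$. By Eqs. 13 and 14, the second term has $\omega$-norm at most $\omega(\lambda)/2$.

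Now let $f(t)=h(1-t)$. This function also has a representation as in Eq. 4, with a measure $\mu$ of weighted mass at most $c_\epsilon$. Integrate Eq. 15 against $\mu$. On $[0,1]$, this writes $f$ as a combination of admissible waves of total mass at most $C_2c_\epsilon$, plus a remainder represented by a measure of weighted mass at most $c_\epsilon/2$.

Repeat the argument on the remainder. The remainders tend to zero uniformly, because $\omega\ge1$. We obtain a complex measure $\nu$ on admissible pairs with
$$f(t)=\int e^{\mathrm i\lambda t}G_j(t)\,d\nu(j,\lambda)\quad(0\le t\le1),\qquad\|\nu\|\le2C_2c_\epsilon.$$
Choose $c_\epsilon=\epsilon/(4\beta C_2)$. Then $d\nu=\frac\epsilon{2\beta}\gamma\,d\nu_0$ for a probability measure $\nu_0$ and a function $\gamma$ with $|\gamma|\le1$. Since $f$ is real, mixing the models of Lemma 4 according to $\nu_0$ gives $v(S)=f(t)=h(|S|/k)$. ∎

### A.4 Proof of Thm. 3

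The implication (ii) ⇒ (i) follows from Thm. 1.

For the converse, take a cutoff $\kappa$ equal to 1 on $J$ and supported in $(0,1)$, and put $\tilde h(q)=\kappa(q)h(q)/q$. By Leibniz's rule, $|\tilde h^{(n)}|\le CR^n(n!)^2$ for some $C,R$. Choose $\epsilon$ so that $L\ge150R$. By Eq. 7, $c\tilde h$ satisfies Eq. 4 for some $c>0$. If $h\in G^\sigma$ with $\sigma<2$, then Eq. 6 with exponent $\max(\sigma,\frac32)$ gives the same conclusion for every $\epsilon$.

Take the models of Thm. 2 for $c\tilde h$, but declare the baseline empty and give $U_0$ a random arrival time like the other variables. Sets omitting $U_0$ have partial sum zero. The profile is therefore
$$q\;\mathbb E\big[c\,\tilde h(\mathrm{Bin}(k,q)/k)\big].$$
As $k\to\infty$, this converges to $cq\tilde h(q)$, which equals $c\,h(q)$ on $J$. ∎

### A.5 Proof of Prop. 1

Let $\lambda=L(n/6)^2$, so that $\omega(\lambda)=e^{2n}$. The function $h(q)=c_\epsilon e^{-2n}\cos(\lambda q-n\pi/2)$ satisfies Eq. 4. In the models of Thm. 2, as $k\to\infty$,
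$$\mathrm{Int}_n(\emptyset)=\binom kn\sum_{l=0}^n(-1)^{n-l}\binom nl h(l/k)\;\longrightarrow\;\frac{h^{(n)}(0)}{n!}=c_\epsilon\Big(\frac L{36e^2}\Big)^n\frac{n^{2n}}{n!}.$$
The claim follows from $n^n\ge n!$ and $36e^2<300$. ∎

### A.6 Proof of Thm. 4

(i) All derivatives of positive order vanish at $p$. Put $u=\epsilon(1-p-w)/(2w)$. Taylor's theorem and Eq. 3 give
$$|\Theta(p+w)-\Theta(p)|\le\frac{n!}{\epsilon\,u^n}\qquad(n\ge1).$$
The bound also holds for $n=0$, since the left side is at most 1. Now apply Eq. 5.

(ii) Let $N=\lceil600/(Lw)\rceil$ and $\ell_i=wN/(2\max(i,N)^2)$. These numbers are non-increasing and sum to at most $w$. Moreover, $\prod_{i\le n}\max(i,N)\le n!\,N^N/N!\le n!\,e^N$. The step function of Lemma 1 therefore satisfies
$$|H^{(n)}|\le e^{2N}\Big(\frac4{wN}\Big)^n(n!)^2\le e^{2N}\Big(\frac L{150}\Big)^n(n!)^2.$$

The function $h_0(q)=H(q-p)-H(q-1)$ is supported in $[0,2]$. It obeys the same bounds, since the two transitions are disjoint. By Eq. 7,
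$$\|h_0\|_\omega\le C_\epsilon e^2\exp\big(1200/(Lw)\big).$$
Apply Thm. 2 to $h=c'_\epsilon\exp(-1200/(Lw))\,h_0$, with $c'_\epsilon=c_\epsilon/(e^2C_\epsilon)$. The back-door formula gives $v([k])=\text{Exp-SE}_x(y)$. The profiles are the Bernstein polynomials of $h$, and so they converge to $h$. ∎

### A.7 Proof of Thm. 5

Use the notation of Step 1 in A.3, with $\epsilon=\frac14$ and $t_0=1-p$. We build a model that is nearly stable and then cancel its residual movement exactly.

For $\tau>0$, let $Z_0$ be a uniform sign, and let each $Z_i$ generate a sign $\rho_i$ with mean $e^{-\tau/k}$. Set
$$\chi=Z_0\prod_{i=1}^k\rho_i,\qquad b=\tfrac12-\tfrac14\chi,\qquad d=\tfrac18\chi.$$
Conditions (R1) and (R2) hold. Resampling $Z_i$ changes $\chi$ with probability at most $\tau/k$, so (R3) holds with $I=\tau$. The conditional mean $\chi_S$ equals $\pm e^{-\tau t}$ with equal probabilities. Hence Eq. 8 gives
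$$v(S)=f_\tau(t):=\frac1{8e^{2\tau t}-2},\qquad f_\tau(0)=\tfrac16.$$

Let $\kappa$ be a cutoff equal to 1 on $[t_0,1]$ and supported in $[t_0/2,2]$. On the half-plane $\mathrm{Re}\,t\ge t_0/4$, the function $f_\tau$ is holomorphic and bounded by $e^{-\tau t_0/2}$. By Lemma 2, we can fix $\tau$, depending only on $p$, so that $\|3\kappa f_\tau\|_\omega\le c_{1/4}$. The proof of Thm. 2 then supplies a second pair $(b,d)$, with $v(S)=-3\kappa(t)f_\tau(t)$.

Mix the two pairs with weights $\frac34$ and $\frac14$. The result is a $(k,\frac14,I)$-model with $I=\max(\tau,I_{1/4})$ and
$$v(S)=\tfrac34\big(1-\kappa(t)\big)f_\tau(t).$$
This vanishes for $|S|\le pk$ and equals $\frac18$ for $S=[k]$. By (R2), $P(y\mid x^{U_S})=P(y\mid x)=\frac12$ for all $S\subseteq[k]$. The stated equalities follow, and $P(y\mid do(x))=\frac38$. Replacing $d$ by $-d$ gives the second model, with $P(y\mid do(x))=\frac58$. ∎
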